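\documentclass[prx,onecolumn,notitlepage,floatfix]{revtex4-2}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\vv}[1]{\mathbf{#1}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\uvec}{uvec}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{figure}{section}

\begin{document}

\title{An Elementary Analysis of Compressed Sensing for Long-Range Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlated dephasing on $n$ qubits can be learned from the decay rates of a small number of random GHZ states, if only $s$ pairs of qubits are correlated. Seif, Hafezi and Liu established this by proving two recovery guarantees: one for a fixed correlation matrix, with $O(s\log n)$ measurement settings, and one for all sparse correlation matrices simultaneously, with $O(s\log^4 n)$ settings. Their proofs invoke general theorems that rest on chaining and on the construction of dual certificates.

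We derive both guarantees from one short, self-contained argument, with $O(s\log(n^2/s))$ settings. The argument consists of a fourth-moment estimate, a scalar Chernoff bound, a union bound over a finite set of integer vectors, and an averaging identity due to Maurey. It needs no nets, no bounds on empirical processes, and no restricted isometry property. The simplification comes from applying the union bound directly to the finitely many vectors that occur in Maurey's average.
\end{abstract}

\maketitle


\section{Introduction}
\label{sec-intro}

Quantum processors are calibrated and error-corrected on the basis of a noise model, and correlations between distant qubits are an expensive part of such a model to measure. A device with $n$ qubits has $N = n(n-1)/2$ pairs that might be correlated. When only $s \ll N$ of them actually are, compressed sensing can lower this cost substantially.

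Seif, Hafezi and Liu \cite{shl} showed how to do this for Markovian dephasing,
\begin{equation}
\frac{d\rho}{dt} = \sum_{i,j=1}^n c_{ij}\bigl( Z_j\rho Z_i - \tfrac12\{Z_iZ_j,\rho\}\bigr),
\end{equation}
where $Z_i$ is the Pauli $\sigma_z$ operator on qubit $i$, and the correlation matrix $C = (c_{ij})$ is real and positive semidefinite. Given bit strings $\vv a,\vv b\in\{0,1\}^n$, the coherence between $\ket{\vv a}$ and $\ket{\vv b}$ decays at the rate $2\vv r^TC\vv r$, where $\vv r = \vv b-\vv a$. Their method measures the diagonal of $C$ directly, measures $m$ such decay rates for random $\vv a$ and $\vv b$, and reconstructs the off-diagonal part of $C$ by convex optimization.

The main results of \cite{shl} are two error bounds for this reconstruction. Theorem V.1 there concerns the LASSO, and holds for any fixed $C$ when $m\sim s\log n$. Theorem V.2 concerns constrained $\ell_1$-minimization, and holds for all $C$ simultaneously when $m\sim s\log^4 n$. The first is deduced from the ``RIPless'' theory of Cand\`es and Plan \cite{candesplan}, and the second from the restricted isometry property (RIP) of bounded orthonormal systems \cite{rv,fr}. Both of these inputs have long proofs, and it is suggested in \cite{shl} that a union bound is too weak for this problem.

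In this paper we show that a union bound is enough. Let $Q$ be the $m\times N$ matrix that describes how the off-diagonal entries of $C$ contribute to the decay rates. We prove that when $m \sim s\log(n^2/s)$, with high probability,
\begin{equation}\label{eqn-key}
\norm{\vv d}_2^2 \le \frac{\norm{Q\vv d}_2^2}{m} + \frac{\norm{\vv d}_1^2}{16s}
\qquad\text{for all } \vv d\in\RR^N .
\end{equation}
We first check that $\norm{Q\vv y}_2^2\ge m\norm{\vv y}_2^2$ for each vector $\vv y$ that is a sum of $256s$ signed standard basis vectors. There are few enough of these vectors to treat them one at a time. We then average this inequality over a random $\vv y$ whose mean is proportional to $\vv d$, and the result is (\ref{eqn-key}). Both theorems of \cite{shl} follow from (\ref{eqn-key}) by the triangle inequality.

The closest earlier work is that of Oliveira \cite[Lemma 5.1]{oliveira} and of Lecu\'e and Mendelson \cite[Lemma 2.7]{lm}. Our averaging step is taken from them, and is an instance of Maurey's empirical method \cite{pisier}. Combined with a fourth-moment estimate, the results of \cite{lm} already imply (\ref{eqn-key}), up to constants. However, both papers start by proving a lower bound on the whole continuum of sparse vectors, and this is the difficult part of their arguments (see Fig.~\ref{fig-compare}). Our observation is that this part can be omitted, because the average involves only a finite set of vectors, and that set does not depend on $\vv d$. The same finite grids have been used for other purposes, in quadratic optimization \cite{bomze,nesterov} and in statistical aggregation \cite{tsybakov}.

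\begin{figure}[t]
\begin{tabular}{|l|l|}
\hline
Approach & Tools used to control $Q$ \\
\hline\hline
RIPless \cite{shl,candesplan} & Matrix concentration, golfing scheme, majorizing measures \\
\hline
RIP \cite{shl,rv,fr} & Symmetrization, chaining, covering numbers \\
\hline
Mixed-norm RIP \cite{ccg} & Two-sided concentration of quadratic forms, nets \\
\hline
Small-ball method, truncation \cite{dlr,vdgm} & Symmetrization, contraction, concentration of suprema \\
\hline
Oliveira \cite{oliveira} & PAC-Bayesian inequality, Gaussian smoothing, truncation, averaging \\
\hline
Lecu\'e and Mendelson \cite{lm} & VC entropy bound, symmetrization, bounded differences, averaging \\
\hline
This paper & Scalar Chernoff bound, union bound, averaging \\
\hline
\end{tabular}
\caption{Ways of proving recovery guarantees for measurements of this kind. Each approach also needs some information about the distribution of a single row of $Q$. In our case this is the moment bound of Section \ref{sec-moments}.}
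\label{fig-compare}
\end{figure}

Our contribution is the proof, rather than the number of measurement settings. In particular, Chen, Chi and Goldsmith \cite[Theorem 3]{ccg} obtained the scaling $s\log(n^2/s)$ for quadratic measurements of sparse matrices, using a somewhat different convex program. Our other ingredients are also classical: Bonami's inequality \cite{bonami,odonnell}, the lower-tail bound for sums of nonnegative random variables \cite{maurer}, and the usual null space argument \cite[Chapter 4]{fr}. Each takes a few lines, and we prove all of them.

Section \ref{sec-setup} describes the measurements and the two convex programs. Section \ref{sec-lower} proves (\ref{eqn-key}), and Section \ref{sec-recovery} deduces the recovery guarantees. In Section \ref{sec-samples} we obtain the sample complexity stated in \cite{shl}, with $\log n$ in place of $\log^4 n$. Appendix \ref{app-noise} checks that the data-dependent tuning parameters of \cite{shl} are covered by our theorem.

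\subsection{Notation}

Throughout, $n\ge2$, $N=n(n-1)/2$, and $s$ is an integer with $1\le s\le N$. Boldface letters denote vectors, and $\vv e_1,\ldots,\vv e_N$ is the standard basis of $\RR^N$. We write $\norm{M}_F$ and $\norm{M}_{\ell_1}$ for the entrywise $\ell_2$ and $\ell_1$ norms of a matrix $M$, and we put $\uvec(M) = (M_{ij})_{i<j}\in\RR^N$. The symbol $\diag$ extracts the diagonal of a matrix, or builds a diagonal matrix from a vector. The matrix $C'$ is obtained from $C$ by setting its diagonal to zero.


\section{Measurements and Reconstruction}
\label{sec-setup}

\subsection{Random Measurements}

Let $\vv r = \vv b-\vv a$, where $\vv a$ and $\vv b$ are independent and uniform in $\{0,1\}^n$. The coordinates $r_i$ are independent, and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Given independent copies $\vv r^{(1)},\ldots,\vv r^{(m)}$, the measurement operator $\Phi$ has components $\Phi_j(C) = 2(\vv r^{(j)})^TC\vv r^{(j)}$. The experiment returns
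\begin{equation}
\vv g = \diag(C)+\vv u, \qquad \vv h = \Phi(C)+\vv v,
\end{equation}
where $\vv u$ and $\vv v$ are errors.

Let $Q\in\RR^{m\times N}$ be the matrix whose rows are the vectors $\vv q = 4\uvec(\vv r\vv r^T)$, for $\vv r = \vv r^{(1)},\ldots,\vv r^{(m)}$. Removing the estimated contribution of the diagonal leaves
\begin{equation}\label{eqn-z}
\vv h' = \vv h-\Phi(\diag(\vv g)) = Q\vv x+\vv z,
\qquad \vv x = \uvec(C),
\qquad z_j = v_j - 2\sum_{i=1}^n (r_i^{(j)})^2u_i .
\end{equation}
We do not require $\vv x$ to be exactly sparse. Let $S$ index $s$ of its entries that are largest in magnitude, and put $\eta_s = \sum_{i\notin S}\abs{x_i}$. This is the $\ell_1$ distance from $\vv x$ to the set of $s$-sparse vectors.

\subsection{Two Convex Programs}

The estimators analyzed in \cite{shl} are symmetric matrices $W$ with zero diagonal. The vector $\vv w = \uvec(W)$ is a solution either of the constrained problem
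\begin{equation}\label{eqn-bp}
\text{minimize } \norm{\vv w}_1 \quad\text{subject to}\quad \norm{Q\vv w-\vv h'}_2\le\epsilon,
\end{equation}
or of the LASSO,
\begin{equation}\label{eqn-lasso}
\text{minimize } \tfrac12\norm{Q\vv w-\vv h'}_2^2+\lambda\norm{\vv w}_1 .
\end{equation}
Each theorem of \cite{shl} bounds the error in two norms. We treat them together by defining
\begin{equation}
\err(W) = \max\Bigl\{\norm{W-C'}_F,\ \tfrac{1}{\sqrt s}\norm{W-C'}_{\ell_1}\Bigr\}.
\end{equation}


\section{A Lower Bound for the Measurement Operator}
\label{sec-lower}

In this section we show that (\ref{eqn-key}) holds with probability at least $1-e^{-m/576}$, provided that
\begin{equation}\label{eqn-m}
m\ge c_0\, s\ln(2eN/s), \qquad c_0 = 256\cdot576 .
\end{equation}
We have not tried to optimize the constants.

\subsection{Moments of a Single Row}
\label{sec-moments}

The entries $4r_ir_j$ of $\vv q$ have second moment 4. The product of two different entries has mean zero, because some $r_i$ appears in it exactly once. This gives the first of the following two statements:
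\begin{equation}\label{eqn-moments}
\EE(\vv q^T\vv y)^2 = 4, \qquad \EE(\vv q^T\vv y)^4\le 9^2\cdot4^2 = 1296
\qquad\text{whenever } \norm{\vv y}_2=1 .
\end{equation}

The second is the case $\ell=2$ of Bonami's inequality, which says that $\EE f^4\le9^\ell(\EE f^2)^2$ for every multilinear polynomial $f(r_1,\ldots,r_n)$ of degree at most $\ell$. We recall the standard proof, by induction on the number of variables. The claim is trivial for constant $f$. Otherwise write $f = f_0+r_nf_1$, where $f_0$ and $f_1$ do not involve $r_n$ and have degrees at most $\ell$ and $\ell-1$. Put $A = \EE f_0^2$ and $B = \EE r_n^2\,\EE f_1^2$. The odd moments of $r_n$ vanish, so $\EE f^2 = A+B$, and
\begin{equation}
\EE f^4 = \EE f_0^4+6\,\EE r_n^2\,\EE (f_0^2f_1^2)+\EE r_n^4\,\EE f_1^4
\le 9^\ell\,(A^2+2AB+B^2).
\end{equation}
Here we used the induction hypothesis in all three terms, the Cauchy-Schwarz inequality in the second, and $\EE r_n^4\le9(\EE r_n^2)^2$ in the third. This completes the induction.

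\subsection{Union Bound over a Finite Set}

Fix a unit vector $\vv y$. For $a\ge0$ we have $e^{-a}\le1-a+a^2/2$. So (\ref{eqn-moments}) gives $\EE e^{-t(\vv q^T\vv y)^2}\le e^{-4t+648t^2}$ for all $t>0$. By Markov's inequality and the independence of the rows, with $t = 1/432$,
\begin{equation}\label{eqn-chernoff}
\Pr\bigl[\norm{Q\vv y}_2^2<m\bigr]\le e^{tm}\EE e^{-t\norm{Q\vv y}_2^2}\le e^{(-3t+648t^2)m} = e^{-m/288}.
\end{equation}

Now set $k = 256s$, and let $G$ be the set of all sums of $k$ vectors from $\{\pm\vv e_1,\ldots,\pm\vv e_N\}$, with repetitions allowed. Counting multisets, and using $s\le N$, we get
\begin{equation}
\abs{G}\le\binom{2N+k-1}{k}\le\Bigl(\frac{e(2N+k)}{k}\Bigr)^k\le\Bigl(\frac{2eN}{s}\Bigr)^k\le e^{m/576},
\end{equation}
where the last step is (\ref{eqn-m}). We apply (\ref{eqn-chernoff}) to each nonzero element of $G$, after normalizing it. By the union bound, with probability at least $1-e^{-m/576}$,
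\begin{equation}\label{eqn-grid}
\vv y^TM\vv y\ge0\quad\text{for all }\vv y\in G, \qquad\text{where } M = \tfrac1m Q^TQ-I .
\end{equation}

\subsection{Extending the Bound to All Vectors}
\label{sec-average}

Fix any $Q$ for which (\ref{eqn-grid}) holds. Its entries are at most 4 in magnitude, so $M_{ii}\le15$. By homogeneity, it suffices to prove (\ref{eqn-key}) when $\norm{\vv d}_1=1$.

Draw $\vv y_1,\ldots,\vv y_k$ independently, each being equal to $\sgn(d_i)\vv e_i$ with probability $\abs{d_i}$. Each of them has mean $\vv d$, and their sum $\vv y$ always belongs to $G$. Expanding the quadratic form, we find that
\begin{equation}
0\le\EE\,\vv y^TM\vv y = k(k-1)\,\vv d^TM\vv d+k\sum_{i=1}^N\abs{d_i}M_{ii}.
\end{equation}
Hence $\vv d^TM\vv d\ge-15/(k-1)\ge-1/(16s)$, which is (\ref{eqn-key}).

Note that the only upper bound we used was on the individual columns of $Q$. The familiar proof of the RIP by a net and a union bound \cite{bddw} needs more: for each unit vector $\vv y$, the event that $\norm{Q\vv y}_2^2$ is too \textit{large} must have probability $e^{-\Omega(m)}$. That is false for these measurements. If $\vv y$ is spread evenly over the $s=\binom{\ell}{2}$ pairs among $\ell$ qubits, then a row has $(\vv q^T\vv y)^2=16s$ with probability at least $4^{-\ell}$. So $\norm{Q\vv y}_2^2$ reaches four times its mean with probability at least $4^{-\ell\lceil m/s\rceil}=e^{-O(m/\sqrt s)}$.


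\section{Recovery Guarantees}
\label{sec-recovery}

\subsection{Universal Recovery for Both Programs}

We can now state the main theorem. It makes no assumption about the distribution of the errors.

\begin{theorem}\label{thm-main}
Let $m$ satisfy (\ref{eqn-m}). With probability at least $1-e^{-m/576}$ over the choice of $\Phi$, the following hold simultaneously for all real symmetric matrices $C$ and all errors $\vv u$ and $\vv v$.

(a) For every $\epsilon\ge\norm{\vv z}_2$, every solution of (\ref{eqn-bp}) satisfies
\begin{equation}
\err(W)\le\frac{8\eta_s}{\sqrt s}+\frac{32\,\epsilon}{\sqrt m}.
\end{equation}

(b) For every $\lambda>0$, every solution of (\ref{eqn-lasso}) satisfies
\begin{equation}
\err(W)\le\frac{8\eta_s}{\sqrt s}+\frac{2(\lambda+\norm{\vv z}_2)^2}{\lambda\sqrt s}.
\end{equation}
\end{theorem}

To prove this, suppose that (\ref{eqn-key}) holds, and define
\begin{equation}
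\vv d = \vv w-\vv x,\qquad
\xi = \norm{Q\vv d}_2,\qquad
\Delta = \norm{\vv w}_1-\norm{\vv x}_1,\qquad
R = \norm{\vv d}_1+4\sqrt{s/m}\;\xi .
\end{equation}
Taking square roots in (\ref{eqn-key}) gives $4\sqrt s\,\norm{\vv d}_2\le R$. Since $\norm{W-C'}_F = \sqrt2\norm{\vv d}_2$ and $\norm{W-C'}_{\ell_1} = 2\norm{\vv d}_1$, we have $\err(W)\le2R/\sqrt s$. So it is enough to bound $R$.

By the triangle inequality, $\abs{d_i}-\abs{w_i}+\abs{x_i}$ is at most $2\abs{d_i}$, and also at most $2\abs{x_i}$. We sum over $i$, using the first bound for $i\in S$ and the second for $i\notin S$. This gives
\begin{equation}
\norm{\vv d}_1-\Delta\le2\sqrt s\,\norm{\vv d}_2+2\eta_s\le \tfrac12R+2\eta_s .
\end{equation}
Substituting $\norm{\vv d}_1 = R-4\sqrt{s/m}\,\xi$, we obtain
\begin{equation}\label{eqn-R}
R\le4\eta_s+2\Delta+8\sqrt{s/m}\;\xi .
\end{equation}

In case (a), both $\vv w$ and $\vv x$ are feasible and $\vv w$ is optimal, so $\xi\le2\epsilon$ and $\Delta\le0$. Thus $R\le4\eta_s+16\sqrt{s/m}\,\epsilon$, as required.

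In case (b), comparing the objective function at $\vv w$ and at $\vv x$ gives
\begin{equation}
2\lambda\Delta\le\norm{\vv z}_2^2-\norm{Q\vv d-\vv z}_2^2\le2\norm{\vv z}_2\,\xi-\xi^2 .
\end{equation}
We insert this in (\ref{eqn-R}), and use $8\sqrt{s/m}\le2$, which follows from (\ref{eqn-m}):
\begin{equation}
R\le4\eta_s+\frac{2(\lambda+\norm{\vv z}_2)\,\xi-\xi^2}{\lambda}\le4\eta_s+\frac{(\lambda+\norm{\vv z}_2)^2}{\lambda}.
\end{equation}
This completes the proof of Theorem \ref{thm-main}.

\subsection{Comparison with the RIP-based Guarantee}

Theorem V.2 of \cite{shl} assumes that $m$ is at least a large constant times $s\log^4n$, which implies (\ref{eqn-m}). It uses the program (\ref{eqn-bp}) with $\epsilon = \epsilon_2+\epsilon_1\sqrt{mn}$, where the noise levels $\epsilon_1$ and $\epsilon_2$ are chosen so that $\norm{\vv z}_2\le\epsilon$. Its conclusion is that, with high probability, for all $C$,
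\begin{equation}\label{eqn-v2}
\err(W)\le c_1\frac{\eta_s}{\sqrt s}+c_2\Bigl(\frac{\epsilon_2}{\sqrt m}+\epsilon_1\sqrt n\Bigr).
\end{equation}
This is Theorem \ref{thm-main}(a), with $c_1=8$ and $c_2=32$. Our proof is unchanged if (\ref{eqn-bp}) includes further constraints that $\vv x$ satisfies, such as the relaxed positivity constraint of \cite{shl}.

One detail concerns the choice of $\epsilon$. Equation (\ref{eqn-z}) gives
\begin{equation}\label{eqn-z-bound}
\norm{\vv z}_2\le\norm{\vv v}_2+2\sqrt{mn}\,\norm{\vv u}_2,
\end{equation}
and the factor of 2 is missing from the corresponding estimate in \cite[Sec.~III\,C]{shl}. This does no harm. The values of $\epsilon_1$ and $\epsilon_2$ prescribed there do satisfy $\norm{\vv z}_2\le\epsilon$ with high probability (see Appendix \ref{app-noise}). If one knows only that $\norm{\vv u}_2\le\epsilon_1$ and $\norm{\vv v}_2\le\epsilon_2$, one should take $\epsilon=\epsilon_2+2\epsilon_1\sqrt{mn}$, and then (\ref{eqn-v2}) holds with $c_2=64$.

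\subsection{Comparison with the RIPless Guarantee}

Theorem V.1 of \cite{shl} fixes $C$, and assumes that $m\ge4\tilde c_0(1+\beta)s\ln N$, where $\beta>0$ and $\tilde c_0$ is a universal constant. It uses the LASSO with the value of $\lambda$ given in (\ref{eqn-lambda}) below. Its conclusion is that, with probability at least $1-6/N-6e^{-\beta}$ over $\Phi$,
\begin{equation}\label{eqn-v1}
\err(W)\le O\Bigl((1+\alpha)\Bigl[\frac{\eta_s}{\sqrt s}+\lambda\sqrt s\Bigr]\Bigr),
\qquad 0\le\alpha\le\log^{3/2}N .
\end{equation}
A further failure probability of $e/n^3+e/m^3+2e/n^{1+2\sqrt2}$ is allowed for the measurement errors \cite[Sec.~V\,C]{shl}.

This statement is vacuous unless $N>6$, and in that case $\ln(2eN/s)\le2\ln N$. So with $\tilde c_0=c_0$, its hypothesis implies both (\ref{eqn-m}) and $e^{-m/576}\le e^{-\beta}$. In Appendix \ref{app-noise} we check that $\norm{\vv z}_2=O(\lambda)$ under the noise model of \cite{shl}, with a failure probability below the allowed one. Theorem \ref{thm-main}(b) then gives
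\begin{equation}
\err(W)\le O\Bigl(\frac{\eta_s+\lambda}{\sqrt s}\Bigr),
\end{equation}
which implies (\ref{eqn-v1}), even with $\alpha=0$.


\section{Sample Complexity}
\label{sec-samples}

We now count the total number of experiments, when $\eta_s=0$ and the target accuracy is $\norm{W-C'}_F\le\delta\norm{C}_F$, with $0<\delta\le1$. Following \cite{shl}, we suppose that for each decay rate $\Gamma$ an evolution time $t$ with $\frac12\le\Gamma t\le2$ has already been found. Then $O(1/\delta_1^2)$ repetitions of each single-qubit setting, and $O(1/\delta_2^2)$ repetitions of each random setting, give relative errors of order $\delta_1$ and $\delta_2$. Appendix \ref{app-noise} makes this precise, and shows that with high probability
\begin{equation}
\norm{\vv u}_2\le\epsilon_1 = O(\delta_1\norm{\diag(C)}_2), \qquad \epsilon_2 = O(\delta_2\norm{\Phi(C)}_2).
\end{equation}

Since $C$ has at most $n+2s$ nonzero entries, $\abs{\Phi_j(C)}\le2\norm{C}_{\ell_1}\le2\sqrt{n+2s}\,\norm{C}_F$. So (\ref{eqn-v2}) becomes
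\begin{equation}
\norm{W-C'}_F\le O\bigl(\delta_1\sqrt n+\delta_2\sqrt{\max(n,s)}\bigr)\,\norm{C}_F .
\end{equation}
It suffices to take $\delta_1\sim\delta/\sqrt n$ and $\delta_2\sim\delta/\sqrt{\max(n,s)}$. This choice also estimates $\diag(C)$ to within $\delta\norm{\diag(C)}_2$. With the smallest $m$ allowed by (\ref{eqn-m}), the number of experiments is
\begin{equation}
O\Bigl(\frac{n}{\delta_1^2}+\frac{m}{\delta_2^2}\Bigr)\le O\Bigl(\frac{\max(n,s)^2\log n}{\delta^2}\Bigr),
\end{equation}
compared with $O(\max(n,s)^2\log^4(n)/\delta^2)$ in \cite{shl}.


\section{Outlook}

Our proof used only that the rows of $Q$ are independent, have entries bounded by 4, and satisfy (\ref{eqn-moments}). It therefore applies to other measurements that are low-degree polynomials in random bits. An example is the frequency measurement proposed in \cite[Sec.~IX]{shl} for complex $C$. There the entries of a row are $\alpha_i\beta_j-\beta_i\alpha_j$ and $\alpha_i\alpha_j-\beta_i\beta_j$, for $i<j$, where the $\alpha_i$ and $\beta_i$ are independent random signs. After multiplication by $\sqrt2$, such rows have the required properties, by the argument of Section \ref{sec-moments}.

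The proof does not establish the RIP, and it does not extend to arbitrary bounded orthonormal systems, for which the fourth-moment bound can fail. Our constant $c_0$ is also far larger than the simulations in \cite{shl} suggest is necessary. It would be useful to have an equally short argument that gives realistic constants.


\appendix

\section{Checking the Data-Dependent Parameters}
\label{app-noise}

Here we check that the formulas for $\epsilon_1$, $\epsilon_2$ and $\lambda$ in \cite{shl} have the properties used above. Theorem \ref{thm-main} does not depend on this appendix. We fix $\Phi$ and a positive semidefinite $C$, so that all probabilities refer to the measurement errors.

\subsection{The Noise Model}

Let $\norm{X}_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\EE\abs{X}^p)^{1/p}$ be the sub-Gaussian norm. The noise model of \cite{shl} is
\begin{equation}\label{eqn-model}
\norm{u_i}_{\psi_2}\le\delta_1c_{ii},\qquad \norm{v_j}_{\psi_2}\le\delta_2\Phi_j(C).
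\end{equation}
We use two textbook facts \cite[Lemmas 5.5 and 5.9]{vershynin}. There are universal constants $c,K>0$ such that
\begin{equation}\label{eqn-facts}
\Pr[\abs{X}>t]\le\exp\bigl(1-ct^2/\norm{X}_{\psi_2}^2\bigr),
\qquad
\Bigl\lVert\sum_iX_i\Bigr\rVert_{\psi_2}^2\le K^2\sum_i\norm{X_i}_{\psi_2}^2 .
\end{equation}
The first holds for every sub-Gaussian $X$ and $t\ge0$, and the second for independent sub-Gaussian $X_i$ with mean zero.

We also need a bound for a random vector $\vv X$ whose coordinates satisfy $\norm{X_i}_{\psi_2}\le\sigma_i$, but may be dependent. For $p\ge2$, Minkowski's inequality gives $(\EE\norm{\vv X}_2^p)^{2/p}\le\sum_i(\EE\abs{X_i}^p)^{2/p}\le p\sum_i\sigma_i^2$. By Markov's inequality,
\begin{equation}\label{eqn-vector-tail}
\Pr\Bigl[\norm{\vv X}_2>e\sqrt p\,\Bigl(\sum_i\sigma_i^2\Bigr)^{1/2}\Bigr]\le e^{-p}.
\end{equation}

The bounds (\ref{eqn-model}) can be achieved as follows. A Ramsey experiment of duration $t$ has outcomes $\pm1$ with mean $e^{-\Gamma t}$. Let $Y$ be the average of $T$ independent outcomes, and put $\hat\Gamma=-t^{-1}\ln\max(Y,e^{-2})$. This is the estimator of \cite{shl}, truncated so that the logarithm is always defined. If $\frac12\le\Gamma t\le2$, then $\abs{\hat\Gamma-\Gamma}\le2e^2\,\Gamma\,\abs{Y-\EE Y}$. So (\ref{eqn-facts}) gives $\norm{\hat\Gamma-\Gamma}_{\psi_2}=O(\Gamma/\sqrt T)$.

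\subsection{The Parameters $\epsilon_1$ and $\epsilon_2$}

The choice made in \cite[Sec.~III\,E]{shl} is
\begin{equation}
\epsilon_1=\frac{\tau\delta_1}{1-\tau\delta_1}\norm{\vv g}_2,\qquad
\epsilon_2=\frac{\tau\delta_2}{1-\tau\delta_2}\norm{\vv h}_2,
\end{equation}
where $\tau$ is a large constant, say $\tau\ge8$, and $\tau\delta_1,\tau\delta_2<1/4$. Apply (\ref{eqn-vector-tail}) with $e\sqrt p=\tau/2$. Except with probability $2e^{-\tau^2/30}$, we have $\norm{\vv u}_2\le\frac12\tau\delta_1\norm{\diag(C)}_2$ and $\norm{\vv v}_2\le\frac12\tau\delta_2\norm{\Phi(C)}_2$. The triangle inequality then gives
\begin{align}
2\norm{\vv u}_2\le\tau\delta_1\norm{\diag(C)}_2&\le\epsilon_1\le2\tau\delta_1\norm{\diag(C)}_2,\\
2\norm{\vv v}_2\le\tau\delta_2\norm{\Phi(C)}_2&\le\epsilon_2\le2\tau\delta_2\norm{\Phi(C)}_2 .
\end{align}
Together with (\ref{eqn-z-bound}), this shows that $\norm{\vv z}_2\le\epsilon_2+\epsilon_1\sqrt{mn}$.

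\subsection{The Parameter $\lambda$}

The choice made in \cite[Sec.~V\,C]{shl} is
\begin{equation}\label{eqn-lambda}
\lambda=\kappa\sqrt{m\ln n}\,\Bigl(\frac{4\sqrt{mn}\,\delta_1\norm{\vv g}_\infty}{1-\theta_1}+\frac{\delta_2\norm{\vv h}_\infty}{1-\theta_2}\Bigr).
\end{equation}
Here $\kappa>0$ is a universal constant, whose value does not matter for us, and $\theta_1=2\delta_1\sqrt{\ln(n)/c}$ and $\theta_2=2\delta_2\sqrt{\ln(m)/c}$ are assumed to be less than $1/2$. In this subsection only, we take the $u_i$ to be independent with mean zero. The proof in \cite[Appendix C]{shl} implicitly assumes this of both $\vv u$ and $\vv v$, when it applies Hoeffding's inequality to them.

Put $\sigma=\sqrt n\,\delta_1\norm{\diag(C)}_\infty+\delta_2\norm{\Phi(C)}_\infty$. We apply the tail bound in (\ref{eqn-facts}) to the errors in one largest coordinate of $\diag(C)$ and one largest coordinate of $\Phi(C)$. Except with probability $e/n^4+e/m^4$, this gives $\norm{\vv g}_\infty\ge(1-\theta_1)\norm{\diag(C)}_\infty$ and $\norm{\vv h}_\infty\ge(1-\theta_2)\norm{\Phi(C)}_\infty$. In that case,
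\begin{equation}
\lambda\ge\kappa\,\sigma\sqrt{m\ln n}.
\end{equation}

On the other hand, (\ref{eqn-z}), (\ref{eqn-model}) and (\ref{eqn-facts}) imply that $\norm{z_j}_{\psi_2}\le(1+2K)\sigma$ for every $j$. By (\ref{eqn-vector-tail}) with $p=4\ln n$, except with probability $1/n^4$,
\begin{equation}
\norm{\vv z}_2\le2e(1+2K)\,\sigma\sqrt{m\ln n}.
\end{equation}
Hence $\norm{\vv z}_2=O(\lambda)$, with failure probability at most $(e+1)/n^4+e/m^4\le e/n^3+e/m^3$.


\end{document}
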